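\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathrm{Prob}}
\def\good{\mathbf{good}}
\def\bad{\mathbf{bad}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}

\begin{document}

\title{Nearly Optimal Order Reduction for Time Bounded Reachability of CTMCs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time bounded reachability probabilities of a continuous-time Markov chain (CTMC) solve a linear dynamical system with one variable per state. Order reduction replaces this system by a smaller linear system, which need not be a Markov chain. We determine how small it can be. For chains with $n$ transient states, arbitrary rates and $k\le n$ initial distributions, the worst-case order needed for additive error $\eps\le1/16$ at all time bounds is
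\[
\min\bigl\{\,k/\eps^{2},\ (k^2n/\eps^2)^{1/3},\ n\,\bigr\},
\]
up to factors polylogarithmic in $n/\eps$. In particular, for one initial distribution and fixed accuracy, every CTMC has a stable reduced system of order $O(\log^3n)$, whereas a reduced Markov chain can require $\Omega(n)$ states. The upper bound comes with a randomised construction, and the lower bound holds for all linear systems. For continuous-time Markov decision processes (CTMDPs), we show that the optimal reachability probability from a given initial distribution is also reproduced, at fixed accuracy, by a linear system of order $O(\log^3 n)$. In contrast, a switched affine system that is accurate for all policies can require order $\Omega(n)$, however long the dwell time.
\end{abstract}

\maketitle

\section{Introduction}

Continuous-time Markov chains (CTMCs) and Markov decision processes (CTMDPs) are standard models for the reliability and performance of systems with random delays. Their verification rests on \emph{time bounded reachability}, the probability of entering a target state before a deadline \cite{BHHK}. For a CTMC, this probability is the output of a linear differential equation with as many variables as there are states.

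The classical way to shrink the equation is to lump states together. Salamati, Soudjani and Majumdar \cite{SSM} proposed to use a general linear system of lower order instead. They restrict the dynamics to an invariant subspace, bound the error with a Lyapunov function, and enlarge the subspace until the bound meets the tolerance. This leaves open the question on which the approach depends: \emph{how many variables are needed?} If accuracy is required at every deadline, an invariant subspace may give no reduction at all (Example~\ref{ex:erlang}). We answer the question up to logarithmic factors, with no assumption on the rates or the transition graph.

\paragraph{CTMCs.}
Let $r^*(n,k,\eps)$ be the least order that suffices for all chains with $n$ transient states and $k$ initial distributions, when the error must be at most $\eps$ at all times. For $1\le k\le n$, $0<\eps\le1/16$ and $\ell=\ln(n/\eps)$, Theorems~\ref{th:upper} and~\ref{th:lower} give
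\begin{equation}\label{eq:main}
\Omega\Bigl(\min\Bigl\{\frac{k}{\eps^2},\Bigl(\frac{k^2n}{\eps^2}\Bigr)^{1/3},n\Bigr\}\Bigr)
\le r^*(n,k,\eps)\le
O\Bigl(\min\Bigl\{\frac{k\,\ell^3}{\eps^2},\Bigl(\frac{k^2n}{\eps^2}\Bigr)^{1/3}\ell^{4/3},n\Bigr\}\Bigr).
\end{equation}
For a single initial distribution there are thus three regimes.
\begin{center}
\begin{tabular}{l|ccc}
tolerance & $\eps\ge n^{-1/4}$ & $n^{-1}\le\eps\le n^{-1/4}$ & $\eps\le n^{-1}$\\ \hline
order, up to logarithms & $\eps^{-2}$ & $n^{1/3}\eps^{-2/3}$ & $n$
\end{tabular}
\end{center}
Every chain can be reduced to order $o(n)$ when $\eps$ is much larger than $(\log^2n)/n$, and some chains cannot when $\eps\le1/n$. For fixed $\eps$, the worst-case order lies between $\Omega(\log^2n)$ and $O(\log^3n)$. The reduced systems are stable, and their error can be made to decay exponentially in time, as it does in \cite{SSM}. To track all $n$ initial states at once, the factor $k$ in the first upper bound can be replaced by the logarithm of the stiffness of the chain.

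The construction treats each dyadic time scale separately. Take $k=1$ and ignore logarithms. A scale during which the probability grows by $w>\eps$ costs at most $(w/\eps)^2$ variables. We show that it also costs at most $(n'w^2/\eps^2)^{1/3}$ variables, where $n'$ counts the states that act on this scale. The second estimate comes from a Lyapunov function for two independent copies of the chain. We then show that each state acts on only logarithmically many scales, however widely the rates are spread. H\"older's inequality gives the cube root in \eqref{eq:main}. For the lower bound, we show that the costs of well separated scales add up.

\paragraph{CTMDPs.}
The first upper bound in \eqref{eq:main} also holds, as an existence statement, for the optimal reachability probability of a CTMDP, although its dynamics is nonlinear. The method of \cite{SSM} seeks something different, namely a switched system that is accurate for every policy with a given dwell time. We show that such a system can require linear order, even for four decision vectors and logarithmically many switches.

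\smallskip
Formal error bounds are known for approximate bisimulation \cite{SBKKP} and for aggregation \cite{MS,HTZ}. They assess a given reduction and do not guarantee that a small one exists. The same holds for bounds in terms of Hankel singular values \cite{Glover}, unless one knows how fast these values decay. Decay estimates are available for normal matrices with suitable spectra \cite{BT}, and Fornace and Lindsey \cite{FL} develop a compression theory for reversible chains. General generators have neither property. It is also known that linear systems can produce more concentrated distributions than Markov chains of the same order \cite{AS,HHT}. We are not aware of an earlier sublinear bound on the order that holds for all chains, rates and deadlines.

Several of our tools are established. We sparsify Fourier series by Maurey's sampling method \cite{Pisier}, keeping the low frequencies as in sparse trigonometric approximation \cite{DT}. Removing fast states is a standard device for stiff and metastable chains \cite{BoT,BL}. The rank estimates follow \cite{Alon,ALSV}, and the exponents $2$ and $3$ of the logarithm are those known for the approximate rank of the triangular all-ones matrix \cite{ALSV,KMR}. Lemma~\ref{lem:slope} is related to the variance bound of Aldous and Shepp \cite{AS} and to the bounds of Norris, Peres and Zhai \cite{NPZ} on hitting a state at step $t$ in discrete time. The latter are of order $n/t$ in general and $\sqrt n/t$ for reversible chains.

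\section{Continuous-Time Markov Chains}

\begin{definition}
A \emph{CTMC with $n$ transient states} has state space $S\uplus\{\good,\bad\}$, where $|S|=n$ and the last two states are absorbing. We write $Q$ for its generator, $A$ for the $S\times S$ block of $Q$, and $\beta\in\reals^n$ for the rates from $S$ into $\good$.
\end{definition}

Let $\tau\in[0,\infty]$ be the time at which $\good$ is reached, and let $Z_x(t)=\Prob_x(\tau\le t)$. The $k$ initial distributions of interest are the rows of a nonnegative matrix $C\in\reals^{k\times n}$ with row sums at most one; any missing mass starts in $\bad$. The reachability probabilities are the output $Y$ of
\begin{equation}\label{eq:full}
Z'(t)=AZ(t)+\beta,\qquad Z(0)=0,\qquad Y(t)=CZ(t).
\end{equation}

\begin{assumption}
The state $\good$ is reachable from every state in $S$.
\end{assumption}

This loses no generality, since the other states can be merged with $\bad$. It implies that $A$ is \emph{stable}, i.e., its eigenvalues have negative real parts. Let $\gamma=\max_x|A_{xx}|$ be the largest exit rate and $h=\|A^{-1}\|_\infty$ the largest expected time to absorption. We call $\gamma h\ge1$ the \emph{stiffness}.

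\begin{definition}
An \emph{$\eps$-reduction of order $r$} of a function $Y:[0,\infty)\to\reals^k$ is a real linear system
\[
\bar X'(t)=\bar A\bar X(t),\qquad \bar X(0)\in\reals^r,\qquad \bar Y(t)=\bar y+\bar C\bar X(t)
\]
with $\|Y(t)-\bar Y(t)\|_\infty\le\eps$ for all $t\ge0$. It is \emph{stable} if $\bar A$ is stable. We denote by $r^*(n,k,\eps)$ the least $r$ such that every output \eqref{eq:full} with at most $n$ transient states and $k$ entries has an $\eps$-reduction of order at most $r$.
\end{definition}

Translating $Z$ by $A^{-1}\beta$ gives an exact stable reduction of order $n$. Throughout, $0<\eps\le1/16$, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and inequalities between vectors hold entrywise. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. For $g$ defined on $[0,\infty)$ we write $\hat g(\omega)=\int_0^\infty g(t)e^{-\ii\omega t}dt$. Running times count operations in exact real arithmetic.

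\section{Time-Bounded Reachability on CTMCs}

\subsection{A Lyapunov Function for the Slope}

We first bound how quickly a reachability probability can grow.

\begin{lemma}\label{lem:slope}
Let $g(t)=\alpha e^{tB}v$, where $B\in\reals^{n\times n}$ is Metzler and stable and the vectors $\alpha,v$ are nonnegative. Then, for all $T>0$,
\[
Tg(T)\le\frac{\sqrt n}{2}\int_0^\infty g(t)\,dt .
\]
In particular, the output of \eqref{eq:full} satisfies $0\le tY'(t)\le\sqrt n/2$.
\end{lemma}

\begin{proof}
By continuity and scaling we may assume $v>0$ and $\int g=1$. The vector $-B^{-1}v$ is positive. After conjugating by the diagonal matrix with these entries, we may assume $B\one=-v$ and $\alpha\one=1$. Then $g$ is the density of the absorption time of a chain with one absorbing state. Let $Q$ be its generator, $p(u)$ its distribution at time $u$, and $F_x(t)$ the probability of absorption from $x$ by time $t$. Thus $F'=QF\ge0$.

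For $0\le u\le T$, put $D_{xy}(u)=F_x(T-u)-F_y(T-u)$ and
\[
V(u)=\sum_{x,y}p_x(u)\,p_y(u)\,|D_{xy}(u)|,
\]
where the sum includes the absorbing state. This function is Lipschitz. With $\operatorname{sgn}0=0$, the equations $p'=pQ$ and $F'=QF$ give, for almost every $u$,
\[
V'=2\sum_{x,y}p_xp_y\sum_{z\ne x}Q_{xz}\bigl(|D_{xy}+D_{zx}|-|D_{xy}|-\operatorname{sgn}(D_{xy})D_{zx}\bigr).
\]
Every bracket is nonnegative by convexity. For $y=x$ it equals $|D_{zx}|\ge D_{zx}$. Hence
\[
V'(u)\ge2\sum_xp_x(u)^2F_x'(T-u).
\]
Moreover $V(0)\ge0$, and $V(T)\le1/2$ because $F_x(0)\in\{0,1\}$. Finally, $g(T)=\sum_xp_x(u)F'_x(T-u)$ for every $u$, with the sum over the $n$ transient states. Integrating in $u$ and applying the Cauchy--Schwarz inequality,
\[
(Tg(T))^2\le\Bigl(\int_0^T\sum_xp_x(u)^2F_x'(T-u)\,du\Bigr)\sum_xF_x(T)\le\frac n4.\qedhere
\]
\end{proof}

\begin{example}\label{ex:erlang}
Consider the Erlang chain $1\to2\to\dots\to n\to\good$ with unit rates and $n\ge16$. By Chebyshev's inequality, $Z_1$ grows by at least $3/4$ on $[n-2\sqrt n,\,n+2\sqrt n]$. By Lemma~\ref{lem:slope}, the output of a chain with $r$ transient states grows there by at most $4\sqrt{r/n}$. So any Markov chain that approximates $Z_1$ within $1/8$ has $r\ge n/64$.

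The reductions of \cite{SSM} approximate $Z(t)-Z(\infty)$ by $P\bar X(t)$, where $AP=P\bar A$. Here $A$ is a single Jordan block, and the last coordinate vanishes on each of its proper invariant subspaces. For order $r<n$, the approximation of $Z_n(t)=1-e^{-t}$ is therefore constant. In comparison, Corollary~\ref{cor:all} below approximates the whole vector $Z$ with order $O(\log^4n)$ for fixed $\eps$.
\end{example}

\subsection{Time Scales and Reduction}\label{sec:scales}

In this subsection, $Y:[0,\infty)\to[0,1]^k$ is any continuously differentiable function with
\begin{equation}\label{eq:H}
Y(0)=0,\qquad 0\le tY'(t)\le H\quad(t\ge0),
\end{equation}
where $H\ge1$. Each entry of $Y$ is the distribution function of a random time $\tau\in(0,\infty]$, and formulas involving $\tau$ are read entry by entry. Let $\psi(t)=e^{-t}-e^{-2t}$, so that $0\le\psi(t)\le\min\{t,e^{-t},1/4\}$ and $|\psi'(t)|\le e^{-t}$. For $j\in\mathbb Z$, define the \emph{level} and the \emph{mass} of scale $j$ by
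\[
b_j=\E\,e^{-\tau/2^j},\qquad w_j=b_j-b_{j-1}=\E\,\psi(\tau/2^j).
\]
The masses telescope, so
\begin{equation}\label{eq:mass}
\Gamma:=\sum_j\|w_j\|_\infty\le\sum_j\|w_j\|_1\le k.
\end{equation}

We separate the scales with a partition of unity made of exponentials. Put
\[
\Phi(x)=140\int_0^xs^3(1-s)^3ds,\qquad \chi(t)=\Phi(e^{-t})-\Phi(e^{-2t})\ge0,\qquad \rho=\chi/\psi^3 .
\]
We have $\Phi(1)=1$, and $\Phi(x)-\Phi(x^2)$ is a polynomial of degree $14$ divisible by $x^4(1-x)^4$. Hence $\rho$ is a linear combination of $e^{-t},\dots,e^{-8t}$, and $\rho=O(\psi)$. For $t>0$, both $\sum_j\chi(t/2^j)$ and $\sum_j\psi(t/2^j)$ telescope to $1$. Therefore
\begin{equation}\label{eq:split}
Y(t)=\sum_j\chi(t/2^j)\,b_j+\sum_j\rho(t/2^j)\,u_j(t/2^j),\qquad u_j(t):=\psi(t)^3\bigl(Y(2^jt)-b_j\bigr).
\end{equation}

We will replace each $u_j$ by a sparse trigonometric polynomial. Set
\[
\Lambda=2\pi\lceil\ln(1/\eps)\rceil,\qquad K=\lceil\Lambda H^2/\eps^2\rceil,\qquad \omega_\nu=2\pi\nu/\Lambda,\qquad a_{j\nu}=\hat u_j(\omega_\nu)/\Lambda .
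\]
The \emph{periodisation} of a function $g$ is the $\Lambda$-periodic function equal to $\sum_{m\ge0}g(t+m\Lambda)$ on $[0,\Lambda)$. Its Fourier coefficients are $\hat g(\omega_\nu)/\Lambda$. Parseval's identity, followed by the Cauchy--Schwarz inequality with weights $e^{-m\Lambda}$, gives
\begin{equation}\label{eq:parseval}
\frac1\Lambda\sum_{\nu\in\mathbb Z}|\hat g(\omega_\nu)|^2\le2\int_0^\infty e^t|g(t)|^2dt .
\end{equation}

\begin{lemma}\label{lem:coeff}
Let $\varphi_j(\omega)=\E\bigl[\psi(\tau/2^j)^3e^{-\ii\omega\tau/2^j}\bigr]$, where $\tau=\infty$ contributes zero. For $t\ge0$ and $\nu\ne0$, the following hold entrywise:
\begin{enumerate}
\item[(a)] $|u_j(t)|\le w_je^{-2t}$;
\item[(b)] $|a_{j\nu}|\le w_j/|\nu|$;
\item[(c)] $\sum_{|\nu|>K}|a_{j\nu}|\le\eps$;
\item[(d)] $|a_{j\nu}|\le O(\Lambda w_j/\nu^2)+|\varphi_j(\omega_\nu)|/|\nu|$.
\end{enumerate}
\end{lemma}

\begin{proof}
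Fix an entry, rescale time so that $j=0$, and drop the index. We have $Y(t)-b=\E[\one_{\tau\le t}-e^{-\tau}]$. If $\tau\le t$, then $1-e^{-\tau}\le e^t\psi(\tau)$. If $\tau>t$, then $e^{-\tau}\le\psi(\tau)/(1-e^{-t})$. Both bounds are at most $\psi(\tau)/\psi(t)$, so
\begin{equation}\label{eq:local}
\psi(t)\,|Y(t)-b|\le w .
\end{equation}
This proves (a). Next write
\[
u'=v+\psi^3Y',\qquad v=3\psi^2\psi'\,(Y-b),
\]
and note that $\widehat{u'}(\omega_\nu)=2\pi\ii\nu a_\nu$. By \eqref{eq:local}, $\int|u'|\le3w/4+w/16\le w$, which gives (b).

By \eqref{eq:H} and \eqref{eq:local}, $|u'(t)|\le4He^{-2t}$. Applying \eqref{eq:parseval} to $u'$ yields $\sum_\nu\nu^2|a_\nu|^2\le\Lambda H^2/2$. Since $\sum_{|\nu|>K}\nu^{-2}\le2/K$, the Cauchy--Schwarz inequality gives (c).

Finally, $v(0)=0$ and $v'=(6\psi\psi'^2+3\psi^2\psi'')(Y-b)+3\psi^2\psi'Y'$. Thus $\int|v'|=O(w)$ by \eqref{eq:local}, and $|\hat v(\omega)|=O(w/|\omega|)$. The Fourier transform of $\psi^3Y'$ is $\varphi$, so (d) follows.
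\end{proof}

For integers $0\le R\le K$, define
\begin{equation}\label{eq:N}
\sigma_j(R)=\sum_{R<|\nu|\le K}\|a_{j\nu}\|_\infty,\qquad
N_j=\min_{R}\Bigl(2R+1+\bigl\lceil8\sigma_j(R)^2\eps^{-2}\ln(32kK)\bigr\rceil\Bigr).
\end{equation}

\begin{lemma}\label{lem:sample}
There is a function $\bar u_j$, the real part of a sum of at most $N_j$ terms $z_\nu e^{\ii\omega_\nu t}$ with $z_\nu\in\mathbb C^k$, such that $\|u_j(t)-\bar u_j(t)\|_\infty$ is at most $3\eps$ for $0\le t<\Lambda$ and at most $4$ for $t\ge\Lambda$.
\end{lemma}

\begin{proof}
Take the minimising $R$, and write $\sigma=\sigma_j(R)$ and $q=\lceil8\sigma^2\eps^{-2}\ln(32kK)\rceil$. Keep the terms $a_{j\nu}e^{\ii\omega_\nu t}$ with $|\nu|\le R$. If $\sigma>0$, draw $q$ independent indices from $R<|\nu|\le K$ with probabilities $\|a_{j\nu}\|_\infty/\sigma$. For each draw, add the term $\sigma a_{j\nu}e^{\ii\omega_\nu t}/(q\|a_{j\nu}\|_\infty)$. Let $\bar u_j$ be the real part of the result. Its expectation is the real function $\sum_{|\nu|\le K}a_{j\nu}e^{\ii\omega_\nu t}$.

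By Hoeffding's inequality, a given entry at a given time deviates from its expectation by more than $\eps/2$ with probability at most $2\exp(-q\eps^2/(8\sigma^2))\le1/(16kK)$. So with probability at least $1/2$, no such deviation occurs at any of $8K$ equally spaced points of the period. The deviation is a trigonometric polynomial of degree at most $K$. By Bernstein's inequality for its derivative, it is then at most $(\eps/2)/(1-\pi/8)\le\eps$ everywhere.

By Lemma~\ref{lem:coeff}(c), $\bar u_j$ is now within $2\eps$ of the periodisation of $u_j$. By Lemma~\ref{lem:coeff}(a), that periodisation is within $\eps$ of $u_j$ on $[0,\Lambda)$ and within $3$ of $u_j$ elsewhere.
\end{proof}

Call a scale \emph{heavy} if $\|w_j\|_\infty>\eps$. Algorithm~\ref{alg} samples on the heavy scales and rounds the sequence of levels to a staircase with few steps.

\begin{algorithm}[t]
\caption{Order reduction by time scales}\label{alg}
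\KwIn{A function $Y$ satisfying \eqref{eq:H}, tolerance $\eps$}
\begin{enumerate}
\item Choose $j_0<j_1$ with $\|b_{j_0}\|_\infty\le\eps$ and $\|Y(\infty)-b_{j_1}\|_\infty\le\eps$.
\item Set $c_j=0$ for $j\le j_0$. For $j=j_0+1,\dots,j_1$, set $c_j=b_j$ if $\|b_j-c_{j-1}\|_\infty>\eps$, and $c_j=c_{j-1}$ otherwise. Set $c_j=c_{j_1}$ for $j>j_1$.
\item For every heavy $j\in(j_0,j_1]$, sample $\bar u_j$ as in Lemma~\ref{lem:sample}, repeating until the deviation at the $8K$ points is at most $\eps/2$.
\end{enumerate}
\KwOut{$\displaystyle\bar Y(t)=\sum_j(c_j-c_{j-1})\bigl(1-\Phi(e^{-t/2^{j-1}})\bigr)+\sum_{j\text{ heavy}}\rho(t/2^j)\,\bar u_j(t/2^j)$}
\end{algorithm}

\begin{theorem}\label{th:general}
If $Y$ satisfies \eqref{eq:H}, then Algorithm~\ref{alg} yields a stable $O(\eps)$-reduction of order at most
\begin{equation}\label{eq:order}
4\Gamma/\eps+16\sum_{j\text{ heavy}}N_j .
\end{equation}
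This order is $O(\Gamma\eps^{-2}\ln^3(kH/\eps))$.
\end{theorem}

\begin{proof}
By Step~1, all heavy scales lie in $(j_0,j_1]$. By Steps~1 and~2, $\|b_j-c_j\|_\infty\le2\eps$ for all $j$. Since $\sum_{i\ge j}\chi(t/2^i)=1-\Phi(e^{-t/2^{j-1}})$, the first sum in $\bar Y$ equals $\sum_j\chi(t/2^j)c_j$. It is therefore within $2\eps$ of the first sum in \eqref{eq:split}.

On a scale that is not heavy, $\|u_j(t)\|_\infty\le\eps$ by Lemma~\ref{lem:coeff}(a). By Lemma~\ref{lem:sample} and $\rho=O(\psi)$, the second sums differ by at most a constant times
\[
3\eps\sum_j\psi(t/2^j)+4\sum_{j:\,t/2^j\ge\Lambda}\psi(t/2^j)\le3\eps+4e^{-\Lambda}\le7\eps .
\]
This bounds the error for $t>0$, and by continuity for $t=0$.

Each change of $c_j$ uses up more than $\eps$ of the sum defining $\Gamma$, so there are at most $\Gamma/\eps$ changes. Each contributes four decaying real exponentials to $\bar Y$. Each term of $\bar u_j$ contributes the eight exponents $2^{-j}(-m+\ii\omega_\nu)$ with $1\le m\le8$, and each of these is realised by a stable real $2\times2$ block. The vector coefficients form $\bar C$. This proves \eqref{eq:order}.

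Lemma~\ref{lem:coeff}(b) gives $\sigma_j(0)\le2\|w_j\|_\infty(1+\ln K)$. Taking $R=0$ in \eqref{eq:N}, a heavy scale has $N_j=O(\|w_j\|_\infty^2\eps^{-2}\ln^3(kH/\eps))$. The last claim follows from $\sum_j\|w_j\|^2_\infty\le\Gamma$.
\end{proof}

\subsection{Dividing the States among the Time Scales}

To obtain the cube root, we need a better estimate of $\sigma_j(R)$ for Markov chains. The idea is to cut a path at an intermediate state. This writes the weighted density of $\tau$ as a sum of convolutions, and Lemma~\ref{lem:slope} applies to both factors.

\begin{lemma}\label{lem:wiener}
For a CTMC with $m$ transient states and any initial distribution, possibly with mass on the absorbing states,
\[
\sum_{\nu\in\mathbb Z}\bigl|\E[\psi(\tau)^3e^{-\ii\omega_\nu\tau}]\bigr|\le6\Lambda\sqrt m\;\E\,\psi(\tau).
\]
\end{lemma}

\begin{proof}
The values $\tau=0$ and $\tau=\infty$ contribute to neither side. On $(0,\infty)$, the time $\tau$ has a density $f(t)=\alpha e^{tA}\beta$. With $p_x(t)=(\alpha e^{tA})_x$ and $f_x(t)=(e^{tA}\beta)_x$, we have $f(t)=\sum_xp_x(u)f_x(t-u)$ for $0\le u\le t$.

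Let $k_1(t)=e^{-3t}-e^{-4t}$ and $k_2(t)=e^{-5t}-e^{-6t}$. Then $\psi^3=6\,k_1*k_2$, since both sides have Laplace transform $6/((s+3)(s+4)(s+5)(s+6))$. Consequently
\begin{equation}\label{eq:conv}
\psi^3f=6\sum_x(k_1p_x)*(k_2f_x).
\end{equation}
Lemma~\ref{lem:slope} applies to $g_{1x}(t)=e^{-t}p_x(t)$ and to $g_{2x}(t)=e^{-2t}f_x(t)$. For either function it gives $\int tg^2\le\frac{\sqrt m}2(\int g)^2$. Also $e^t(k_1p_x)^2\le tg_{1x}^2$ and $e^t(k_2f_x)^2\le tg_{2x}^2$. Take Fourier transforms in \eqref{eq:conv}, apply the Cauchy--Schwarz inequality in $\nu$, and use \eqref{eq:parseval}. The sum in the statement is then at most
\[
6\Lambda\sqrt m\sum_x\Bigl(\int g_{1x}\Bigr)\Bigl(\int g_{2x}\Bigr)=6\Lambda\sqrt m\;\alpha(I-A)^{-1}(2I-A)^{-1}\beta .
\]
By the resolvent identity, $\alpha(I-A)^{-1}(2I-A)^{-1}\beta=\E e^{-\tau}-\E e^{-2\tau}=\E\psi(\tau)$.
\end{proof}

Using $m=n$ on every scale would be wasteful, so we assign a time scale to each state. Let $S_0=\{\good,\bad\}$. For $i=1,\dots,n$, let $x_i$ be a state from which the expected time to hit $S_{i-1}$ is largest. Call this expected time $h_i$, and put $S_i=S_{i-1}\cup\{x_i\}$. Then $h_1\ge\dots\ge h_n>0$. This ordering is used only in the analysis.

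\begin{lemma}\label{lem:localise}
Let $0<\delta<1$, $j\in\mathbb Z$, and $n_j=|\{i:\ \delta^42^j<h_i<2^j/\delta\}|$. For any initial distribution, $\tau$ can be coupled with the time $\tau^\flat$ at which a CTMC with $n_j$ transient states reaches $\good$, so that
\[
\E\,\bigl|e^{-\tau/2^j}-e^{-\tau^\flat/2^j}\bigr|\le5\delta .
\]
\end{lemma}

\begin{proof}
Rescale time so that $j=0$. Call $x_i$ \emph{slow} if $h_i\ge1/\delta$ and \emph{fast} if $h_i\le\delta^4$.

We first remove the slow states. Let $\zeta$ be the hitting time of $S_{i-1}$. By the Markov property and the maximality of $h_i$, we have $h_i\le t+h_i\Prob_{x_i}(\zeta>t)$. Since $\tau\ge\zeta$, it follows that $\Prob_{x_i}(\tau\le t)\le t/h_i$, and hence $\E_{x_i}e^{-\tau}\le1/h_i$. Merge all slow states with $\bad$. Let $X$ be the resulting process, $Q$ its generator, and $\tau_1$ the time at which it reaches $\good$. The strong Markov property at the first visit to a slow state gives
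\[
\E|e^{-\tau}-e^{-\tau_1}|\le\delta .
\]

Next we remove the fast states. Let $g(x)$ be the expected time to leave the set of fast states from $x$, so that $g=0$ outside this set. The fast states are the last ones in our ordering, so $0\le g\le\delta^4$. We have $Qg=-1$ on fast states, $Qg=0$ on absorbing states, and $Qg\ge0$ on the remaining $n_j$ states. Thus the clock
\[
\theta(t)=\int_0^t(1+Qg)(X_u)\,du
\]
stops on the fast states and has positive speed elsewhere. Measured with this clock, $X$ is a CTMC on the other states: its visits to fast states are deleted, and its rates out of $x$ are then divided by $(1+Qg)(x)$. This chain reaches $\good$ at time $\tau^\flat=\theta(\tau_1)$, with $\tau^\flat=\infty$ if $\tau_1=\infty$.

By Dynkin's formula, $\theta(t)-t=g(X_t)-g(X_0)-M_t$, where $M$ is a martingale with $M_0=0$. Since $g\,Qg=-g$,
\begin{align*}
\E M_t^2&=\E\int_0^t\bigl(Q(g^2)-2g\,Qg\bigr)(X_u)\,du\\
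&=\E\bigl[g(X_t)^2-g(X_0)^2\bigr]+2\,\E\int_0^tg(X_u)\,du\le\delta^8+2\delta^4t .
\end{align*}
For $L=\delta^{-2}$ this gives $\E|\theta(L)-L|\le\delta^4+\sqrt3\,\delta\le3\delta$.

If $\tau_1\le L$, then $\tau^\flat-\tau_1=\theta(L)-L$. If $\tau_1>L$, then $\tau^\flat\ge\theta(L)$, so both $e^{-\tau_1}$ and $e^{-\tau^\flat}$ lie between $0$ and $e^{-L}+|\theta(L)-L|$. Hence $\E|e^{-\tau_1}-e^{-\tau^\flat}|\le e^{-L}+3\delta\le4\delta$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $1\le k\le n$ and $\ell=\ln(n/\eps)$. The output \eqref{eq:full} of every CTMC with $n$ transient states has a stable $\eps$-reduction of order
\[
O\bigl(\min\{k\eps^{-2}\ell^3,\ (k^2n/\eps^2)^{1/3}\ell^{4/3},\ n\}\bigr).
\]
A randomised algorithm that is always correct finds it in an expected number of operations polynomial in $n$, $1/\eps$ and $\log(2\gamma h)$.
\end{theorem}

\begin{proof}
It suffices to construct an $O(\eps)$-reduction, since $\eps$ can then be divided by a constant. Order $n$ is always available. If $k/\eps>n$, then $n$ is the smallest of the three terms, so assume $k/\eps\le n$. By Lemma~\ref{lem:slope}, we may run Algorithm~\ref{alg} with $H=n$. Theorem~\ref{th:general} and \eqref{eq:mass} give the first bound.

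For the second bound, use Lemma~\ref{lem:localise} with $\delta=\eps/(kK^2)$. Each state is counted in at most $1+5\log_2(1/\delta)$ of the numbers $n_j$, so
\begin{equation}\label{eq:budget}
\sum_jn_j=O(n\ell).
\end{equation}
As functions of $e^{-t}$, the quantities $\psi(t)$ and $\psi(t)^3e^{-\ii\omega t}$ have Lipschitz constants at most $1$ and $1+|\omega|$. Apply Lemma~\ref{lem:wiener} to $\tau^\flat/2^j$ and transfer the result to $\tau/2^j$. Since $|\omega_\nu|\le|\nu|$, we obtain entrywise
\[
\sum_{|\nu|\le K}|\varphi_j(\omega_\nu)|\le6\Lambda\sqrt{n_j}\,(w_j+5\delta)+5\delta(2K+1)(K+1).
\]
Let $j$ be heavy, so that $W_j:=\|w_j\|_1>\eps$. Summed over the $k$ entries, the right-hand side is $O(\Lambda\sqrt{1+n_j}\,W_j)$. Lemma~\ref{lem:coeff}(d) now gives
\[
\sigma_j(R)=O\bigl(\Lambda\sqrt{1+n_j}\;W_j/R\bigr)\qquad(1\le R\le K).
\]
Put $\xi_j=((1+n_j)W_j^2/\eps^2)^{1/3}\ge1$ and take $R=\min\{K,\lceil\ell\xi_j\rceil\}$ in \eqref{eq:N}. As $\sigma_j(K)=0$, and both $\Lambda$ and $\ln(32kK)$ are $O(\ell)$, we get $N_j=O(\ell\xi_j)$.

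There are at most $k/\eps\le n$ heavy scales. H\"older's inequality, \eqref{eq:mass} and \eqref{eq:budget} yield
\[
\sum_{j\text{ heavy}}\xi_j\le\eps^{-2/3}\Bigl(\sum_{j\text{ heavy}}(1+n_j)\Bigr)^{1/3}\Bigl(\sum_{j\text{ heavy}}W_j\Bigr)^{2/3}=O\bigl((k^2n\ell/\eps^2)^{1/3}\bigr).
\]
The other term of \eqref{eq:order} is at most $4k/\eps\le4(k^2n/\eps^2)^{1/3}$. This proves the second bound.

It remains to bound the cost. We have
\begin{equation}\label{eq:range}
b_j\le\gamma2^j,\qquad Y(\infty)-b_j\le h/2^j,
\end{equation}
because $Y(t)\le\gamma t$ and $\E[\tau\one_{\tau<\infty}]\le h$. So Step~1 can be met with $j_1-j_0=O(\log(\gamma h/\eps))$. The Laplace transform of $Y(2^jt)$ is $s^{-1}C(2^{-j}sI-A)^{-1}\beta$. Its value at $s=1$ is $b_j$, and its values at $s=m+\ii\omega_\nu$ for $3\le m\le6$ then determine $a_{j\nu}$. Thus each scale needs $O(K)$ linear systems to be solved. Each trial in Step~3 succeeds with probability at least $1/2$.
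\end{proof}

The next two consequences are in the form used in \cite{SSM}. The first recovers the entire state vector, and the second gives a decaying error.

\begin{corollary}\label{cor:all}
The vector $Z$ of all $n$ reachability probabilities has a stable $\eps$-reduction of order $O(\eps^{-2}\ell^3\log(2\gamma h))$.
\end{corollary}

\begin{proof}
Take $C=I$. By \eqref{eq:range}, $\|w_j\|_\infty\le\min\{1,\gamma2^j,2h/2^j\}$. Hence $\Gamma=O(\log(2\gamma h))$, and Theorem~\ref{th:general} applies.
\end{proof}

\begin{corollary}
The order bound of Theorem~\ref{th:upper} also holds under the stronger requirement $\|Y(t)-\bar Y(t)\|_\infty\le\eps e^{-t/(2h)}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
Let $\kappa=1/(2h)$, $v=Z(\infty)$, $\eta=\one-4\kappa A^{-1}\one$ and $D=\operatorname{diag}(\eta)$. Then $\one\le\eta\le3\cdot\one$ and $(A+\kappa I)\eta\le-\beta-\kappa\one$. So the matrix $D^{-1}(A+\kappa I)D$ defines a CTMC with either $D^{-1}\beta$ or $\kappa D^{-1}v$ as the rates into $\good$. Let $Y_1$ and $Y_2$ be the outputs of these two chains for the initial distributions $CD/3$. Differentiating $Ce^{t(A+\kappa I)}v$ shows that
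\[
Y(t)=Cv-e^{-\kappa t}\bigl(Cv-3Y_1(t)+3Y_2(t)\bigr).
\]
Substitute stable $(\eps/6)$-reductions of orders $r_1$ and $r_2$ for $Y_1$ and $Y_2$. The result is stable, has order at most $r_1+r_2+1$, and has the required error.
\end{proof}

\subsection{Lower Bounds on the Order}

The output $\bar Y(t+s)$ of a reduction is a constant plus a bilinear function of $\bar Ce^{t\bar A}$ and $\bar X(s)$. Sampling it therefore produces matrices of low rank. We use the standard inequality
\begin{equation}\label{eq:rank}
|\operatorname{tr}(U^TG)|\le\|U\|_2\,\sqrt{\operatorname{rank}G}\;\|G\|_F,
\end{equation}
where the norms are the spectral and Frobenius norms. Approximate rank is not additive over blocks in general. We make different scales add up by testing $\bar Y$ against integrable functions of mean zero.

\begin{theorem}\label{th:lower}
For $1\le k\le n$, we have $r^*(n,k,\eps)=\Omega\bigl(\min\{k/\eps^2,\ (k^2n/\eps^2)^{1/3},\ n\}\bigr)$.
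\end{theorem}

\begin{proof}
We first show that, for all positive integers $q$ and $N$,
\begin{equation}\label{eq:claim}
16kqN^2\le n\quad\text{and}\quad 256\,\eps^2q^2N\le1\qquad\Longrightarrow\qquad r^*(n,k,\eps)\ge kqN/50 .
\end{equation}

\emph{The chain.} Let $F$ be the Erlang distribution function with $16N^2$ phases and mean $N-1/2$. Its standard deviation is below $1/4$, so $F(N)-F(N-1)>3/4$. Let $M$ be a large parameter. For $a=1,\dots,kq$, take a path of $16N^2$ states into $\good$ whose traversal time has distribution function $F(t/M^a)$. Divide the paths into $k$ groups of size $q$, and let $o(a)$ be the group of path $a$. Each group defines an initial distribution, uniform on the first states of its paths. Thus
\[
Y_o(t)=\frac1q\sum_{a:\,o(a)=o}F(t/M^a).
\]

\emph{The test functions.} Let $\phi$ be the uniform density on $[0,\eta]$. For integers $l\ge0$, put
\[
m_l=\iint\bigl(F(l+1+t+s)-F(l+t+s)\bigr)\phi(t)\phi(s)\,dt\,ds,\qquad d_l=m_{l+1}-m_l .
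\]
Fix $\eta>0$ so small that $m_{N-1}\ge3/4$. As $m_l\ge0$ and $\sum m_l\le1$, we have $d_{N-1}\le-1/2$ and $\sum d_l^2\le2$. For $0\le i<N$, let
\[
e_i(t)=\phi(t-i-1)-\phi(t-i),\qquad e_{a,i}(t)=M^{-a}e_i(t/M^a).
\]
These functions have integral zero and $L^1$ norm at most $2$. Given an $\eps$-reduction of order $r$, define the square matrix
\[
G_{(a,i),(b,j)}=\iint\bar Y_{o(a)}(t+s)\,e_{a,i}(t)\,e_{b,N-1-j}(s)\,dt\,ds .
\]
The offset $\bar y$ integrates to zero, so $\operatorname{rank}G\le r$.

\emph{The entries.} Below, $o(1)$ refers to $M\to\infty$ and is uniform over all $\eps$-reductions. If $a\ne b$, then $|\bar Y_{o(a)}|\le2$ bounds the entry in absolute value by $2\|e_{a,i}*e_{b,N-1-j}\|_{L^1}$. This is $o(1)$, because the narrower factor has integral zero and translation is continuous in $L^1$.

If $a=b$, replacing $\bar Y$ by $Y$ changes the entry by at most $4\eps$. For a path $a'\ne a$, the function $F(M^{a-a'}t)$ tends pointwise to a constant on $t>0$. Its contribution is $o(1)$ by dominated convergence. Path $a$ contributes exactly $d_{N-1+i-j}/q$.

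Our hypothesis gives $4\eps\le1/(4q\sqrt N)$. Therefore
\begin{align*}
|\operatorname{tr}G|&\ge kqN\Bigl(\frac1{2q}-4\eps\Bigr)-o(1)\ge\frac{kqN}{4q}-o(1),\\
\|G\|_F^2&\le kq\Bigl(\frac{\sqrt{2N}}q+4\eps N\Bigr)^2+o(1)\le\frac{3kqN}{q^2}+o(1).
\end{align*}
With $U=I$ in \eqref{eq:rank}, we get $r\ge kqN/48-o(1)$. A large $M$ proves \eqref{eq:claim}.

\emph{The parameters.} Suppose $16k\le n$, and put $B=n/(16k)\ge1$ and $E=1/(16\eps)\ge1$. The conditions in \eqref{eq:claim} read $qN^2\le B$ and $q^2N\le E^2$. They are met by
\[
(q,N)=\begin{cases}
(1,\ \lfloor E^2\rfloor)&\text{if }B\ge E^4,\\
(\lfloor(E^4/B)^{1/3}\rfloor,\ \lfloor(B/E)^{2/3}\rfloor)&\text{if }E<B<E^4,\\
(\lfloor B\rfloor,\ 1)&\text{if }B\le E.
\end{cases}
\]
In each case $qN\ge\frac14\min\{E^2,(BE^2)^{1/3},B\}$, which gives the theorem. If $16k>n\ge16$, use only $\lfloor n/16\rfloor$ outputs and $q=N=1$ to get order $\Omega(n)$. If $n<16$, it suffices to note that $1-e^{-t}$ has no $\eps$-reduction of order zero.
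\end{proof}

Some logarithmic factors are necessary. For one initial state and large $n$, the first bound in Theorem~\ref{th:upper} is within a single logarithm of the optimum.

\begin{proposition}
There is an absolute constant $n_0$ such that $r^*(n,1,\eps)=\Omega(\eps^{-2}\log^2n)$ whenever $n\ge\max\{n_0,\eps^{-6}\}$.
\end{proposition}

\begin{proof}
Take $Y=Z_1$ in Example~\ref{ex:erlang} and an $\eps$-reduction of order $r$. Put $\Delta=\sqrt{n/\eps}$, $R=\lceil\eps^{-2}\rceil$, $b=\lfloor n/(2\Delta R)\rfloor$ and $N=Rb$. Then $b\ge\lfloor n^{1/12}/4\rfloor$. The matrix with entries
\[
\bar Y\bigl((2i+1)\Delta+(n-2j\Delta)\bigr),\qquad 0\le i,j<N,
\]
has rank at most $r+1$. By Chebyshev's inequality, its entries are within $2\eps$ of $\one_{i\ge j}$.

Split the indices into $R$ consecutive blocks of size $b$, and subtract $1$ from all entries below the diagonal blocks. The resulting matrix $G$ has rank at most $r+1+R$, and $\|G\|_F\le2\eps N+b\sqrt R\le3\eps N$. Let $U_{ij}=1/(i-j)$ for distinct indices in the same block, and $U_{ij}=0$ otherwise. Hilbert's inequality gives $\|U\|_2\le\pi$. Moreover,
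\[
\operatorname{tr}(U^TG)\ge(1-4\eps)R\sum_{l=1}^{b-1}\frac{b-l}{l}\ge\frac34N(\ln b-1).
\]
By \eqref{eq:rank}, $\sqrt{r+1+R}\ge(\ln b-1)/(4\pi\eps)$. Since $1+R\le2\eps^{-2}$, the claim follows for large $n_0$.
\end{proof}

\section{Time-Bounded Reachability on CTMDPs}

In a CTMDP, each of the $n$ states in $S$ has a finite set of actions, and the chosen action determines the outgoing rates. A \emph{decision vector} $d$ selects an action at every state and gives a pair $(A_d,\beta_d)$. We consider policies that are piecewise constant maps from time to decision vectors. The \emph{dwell time} of a policy is the shortest time between its switches. The vector $W(t)$ of maximal reachability probabilities solves
\begin{equation}\label{eq:bellman}
W'(t)=\max_d\bigl(A_dW(t)+\beta_d\bigr),\qquad W(0)=0 .
\end{equation}
More generally, the solution started from a vector $v$ is the optimal expected terminal payoff, when the payoff is $v$ on $S$, one at $\good$ and zero at $\bad$ \cite{Miller}.

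\begin{theorem}
For every CTMDP with $|S|=n$ and every matrix $C$ of $k\le n$ initial distributions, the function $CW$ has a stable $\eps$-reduction of order $O(k\eps^{-2}\ln^3(n/\eps))$.
\end{theorem}

\begin{proof}
The function $W$ is continuously differentiable and nondecreasing, with values in $[0,1]^n$. By the payoff interpretation, the flow of \eqref{eq:bellman} does not increase distances in the maximum norm. Comparing $W$ with its time shifts shows that $\|W'(t)\|_\infty$ is nonincreasing. Hence
\[
t\|W'(t)\|_\infty\le\int_0^t\|W'(u)\|_\infty\,du\le\sum_{x\in S}W_x(t)\le n .
\]
Thus $CW$ satisfies \eqref{eq:H} with $H=n$, and Theorem~\ref{th:general} applies.
\end{proof}

This theorem describes the optimal value and does not provide a policy. To synthesise policies, \cite{SSM} uses a reduced system that takes the policy as its input. We model this by a \emph{switched affine system of order $r$}. It has a state in $\reals^r$, affine dynamics for each decision vector, and an affine reset for each pair of consecutive decision vectors. Its initial state and its affine output map may depend on the first and the last decision vector read, respectively. It may read the policy forwards or backwards in time.

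\begin{theorem}
For every integer $b\ge1$ and every $\Delta>0$, there is a CTMDP with $2^b\le n\le2^{b+2}$, an initial state and four decision vectors with the following properties. All matrices $A_d$ are irreducible and stable. If a switched affine system approximates the reachability probability at time $2b\Delta$ within $1/8$ for all policies over these four vectors with dwell time at least $\Delta$, then its order is at least $n/72-1$.
\end{theorem}

\begin{proof}
We encode a layered automaton that reads $x,y\in\{0,1\}^b$ and computes their inner product modulo $2$. For $0\le i\le b$, layer $i$ stores $x_1\dots x_i$. For $1\le i\le b$, layer $b+i$ stores $x_{i+1}\dots x_b$ and the parity of $x_1y_1+\dots+x_iy_i$. The last layer consists of $\good$, for odd parity, and $\bad$. The number $n$ of the other states lies in the stated range.

The actions are $0$, $1$ and \emph{wait}. Action $c\in\{0,1\}$ follows the automaton's transition on $c$ at rate $\lambda$, and \emph{wait} has no transitions. For $e,c\in\{0,1\}$, the vector $d_{e,c}$ plays $c$ on the layers of parity $e$ and waits elsewhere. For the word $z=xy$, play $d_{(i-1)\bmod2,\,z_i}$ during the $i$-th interval of length $\Delta$. With probability at least $1-2be^{-\lambda\Delta}$, the process advances one layer in each interval. Choose $\lambda$ so that this is at least $15/16$.

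Now add a small rate, under every action, between all pairs of states in $S$ and from each of them to $\bad$. Every $A_d$ becomes irreducible and stable. For a small enough rate, the probabilities at time $2b\Delta$ change by at most $1/16$.

Let $N=2^b$, and let $G_{xy}$ be one minus twice the output of the switched system on the policy for $xy$. Then $G$ is entrywise within $1/2$ of the Hadamard matrix $U_{xy}=(-1)^{\sum_ix_iy_i}$. We have $\operatorname{tr}(U^TG)\ge N^2/2$, $\|U\|_2=\sqrt N$ and $\|G\|_F\le3N/2$. So \eqref{eq:rank} gives $\operatorname{rank}G\ge N/9$.

On the other hand, the half of the word that is read first affects the output only through the state at the midpoint and the decision vector just before it. There are two possibilities for that vector, and the dependence on the state is affine. Hence $\operatorname{rank}G\le2(r+1)$, and $r\ge N/18-1\ge n/72-1$.
\end{proof}

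\section{Discussions}

We have determined, up to logarithmic factors, the worst-case order of a linear system that reproduces the time bounded reachability probabilities of a CTMC at all deadlines. The result supports the proposal of \cite{SSM} to leave the class of Markov chains. At fixed accuracy and for a fixed number of initial distributions, doing so reduces the worst-case order from linear to polylogarithmic. For CTMDPs, the same compression applies to the optimal value but fails for the map from policies to probabilities.

The logarithmic gaps in \eqref{eq:main} remain open. Our construction solves linear systems with the full generator, so its benefit lies in the size of the resulting model, which can then be evaluated at any deadline. We do not claim that it accelerates a single reachability query. We have not optimised the constants or evaluated the construction experimentally.

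\end{document}
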